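\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\begin{center}
{\Large On optimal constants in the equivalence of norms\\ on exponential type Orlicz spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For centered random variables in the Orlicz space generated by $\exp(|x|^p)-1$, the Luxemburg norm is equivalent to a norm $\tau_{\varphi_p}$ defined by the moment generating function. We prove that the best constant in $\tau_{\varphi_p}(X)\le C\|X\|_{\psi_p}$ equals $(\ln 2)^{1/p}$ if and only if $p\ge p_*$, where $1.59<p_*\le 5/3$. For $p=1$ we identify the best constants in both directions as solutions of explicit finite-dimensional problems. For every $p\ge1$ we find the best constant in the reverse inequality up to a factor smaller than $2^{1/p}$. We give an application to Hoeffding's inequality for unbounded summands.
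\end{abstract}

\section{Introduction}
Let $p\ge 1$ and $\psi_p(x)=\exp(|x|^p)-1$. The Orlicz space $L_{\psi_p}$ carries the Luxemburg norm
$$
\|X\|_{\psi_p}=\inf\big\{K>0:\;\E\exp(|X/K|^p)\le 2\big\}.
$$
Assumptions on random variables are often stated in terms of this norm (see Vershynin \cite{Ver}), whereas proofs of concentration inequalities use moment generating functions. Any constant lost in passing from one to the other ends up in the exponent of the tail estimate.

Put $\varphi_p(x)=x^2/2$ for $|x|\le1$ and $\varphi_p(x)=(|x|^p-1)/p+1/2$ for $|x|>1$. The function $\varphi_\infty$ equals $x^2/2$ on $[-1,1]$ and $\infty$ elsewhere. Following Buldygin and Kozachenko \cite{BulKoz}, Zajkowski \cite{Zaj} considered on $L^0_{\psi_p}=\{X\in L_{\psi_p}:\E X=0\}$ the norm
$$
\tau_{\varphi_p}(X)=\inf\big\{K>0:\;\E e^{tX}\le \exp\varphi_q(Kt)\ \text{for all }t\in\R\big\},\qquad \frac1p+\frac1q=1,
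$$
and proved that it is equivalent to $\|\cdot\|_{\psi_p}$. Let $c_p$ and $C_p$ be the best constants for which
$$
c_p\|X\|_{\psi_p}\le\tau_{\varphi_p}(X)\le C_p\|X\|_{\psi_p}\qquad (X\in L^0_{\psi_p})
$$
holds on every probability space. The proof of \cite[Th.~2.7]{Zaj} gives $C_1\le2\sqrt2$ and
\begin{equation}\label{old}
c_p\ge\big(3\max\{p,2\}\big)^{-1/p},\qquad C_p\le\big[(8/p)^{q/p}+(2\sqrt2)^q\big]^{1/q},
\end{equation}
the second estimate being for $p>1$.

The closest later result is due to Leskel\"a and Zhukov \cite{LZ}, who settled the sub-gaussian case: $c_2=\sqrt{3/8}$ and $C_2=\sqrt{\ln2}$. In the sub-exponential case, Pinelis \cite[Th.~1]{Pin} proved an estimate which yields $C_1\le\sqrt2$. Sharp comparisons in the convex order, under assumptions on tails or on moment generating functions, were obtained in \cite{DP,KC1,KC2,Zhang}. To our knowledge, neither $c_p$ nor $C_p$ has been determined for any $p\neq2$.

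In the main Theorem \ref{main} we show that
$$
C_p=(\ln 2)^{1/p}\quad\text{if and only if}\quad p\ge p_*,\qquad\text{where } 1.59<p_*\le 5/3 .
$$
Thus the Rademacher distribution is extremal on a half-line of exponents, which includes spaces strictly larger than the sub-gaussian one, and it is not extremal below $p_*$. In Theorem \ref{one} we identify both constants for $p=1$; numerically, $c_1\approx0.682$ and $C_1\approx1.076$. Theorem \ref{low} shows that $(2p)^{-1/p}<c_p\le p^{-1/p}$ for all $p\ge1$. Consequently $C_p/c_p=1+(\ln p)/p+O(1/p)$ as $p\to\infty$, while the ratio of the bounds in (\ref{old}) tends to $1+2\sqrt2$.

From \cite{LZ} we take the idea of counting the atoms of an extremal distribution by means of Lagrange multipliers and the signs of a second derivative. Their count uses the log-convexity of $\psi_2''$ on the whole line, which fails for $\psi_p''$ when $p>1$, $p\ne2$. For $p=5/3$ we exclude an additional atom by optimizing over the argument of the moment generating function as well. We then treat larger $p$ through the Legendre--Fenchel transform, and smaller $p$ by differentiating in $p$ at an extremal distribution.

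\section{Optimal constants on $L_{\psi_p}^0$-spaces}
We begin with a normalization in which a Rademacher variable has norm one. Let
$$
G_p(x)=2^{|x|^p},\qquad \kappa=p\ln2,\qquad N_p(X)=(\ln2)^{1/p}\|X\|_{\psi_p}.
$$
The unit ball of $N_p$ in $L^0_{\psi_p}$ is $\B_p=\{X:\E X=0,\ \E G_p(X)\le2\}$. We write
$$
\Lambda_X(t)=\ln\E e^{tX},\qquad K_p=\sup_{X\in\B_p}\tau_{\varphi_p}(X)=C_p/(\ln2)^{1/p}.
$$
Since $\B_p=-\B_p$, it suffices to estimate $\Lambda_X(t)$ for $t>0$. The numerical facts used in the proofs are evaluations of elementary functions at the indicated points.

\begin{lem}\label{nest}
If $1\le r\le p$, then $\B_p\subset\B_r$. Moreover $K_p\ge1$.
\end{lem}
\begin{proof}
For $x\ne0$ the function $p\mapsto G_p(x)$ is convex and equals $2$ at $p=0$. Hence $(G_p(x)-2)/p$ is nondecreasing in $p$, which is also true for $x=0$. This gives the inclusion. Expansion at $t=0$ shows that $\tau_{\varphi_p}(X)^2\ge\E X^2$, and a Rademacher variable belongs to $\B_p$.
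\end{proof}

For $p>1$ the functions $x$ and $e^{tx}$ are $o(G_p(x))$ as $|x|\to\infty$. Therefore the distributions of the elements of $\B_p$ form a weakly compact set, and $\Lambda_X(t)$ is jointly continuous in such a distribution and in $t$.

\begin{lem}\label{extr}
Let $p>1$ and $t>0$. Let $X$ maximize $\E e^{tX}$ over $\B_p$, and let $V$ be the maximum. Then $X$ is bounded, $\E G_p(X)=2$, and there are $A\in\R$ and $B>0$ such that
$$
u(x):=V+Ax+B(G_p(x)-2)-e^{tx}\ge0\quad(x\in\R),\qquad u(X)=0\ \text{a.s.}
$$
Moreover $\mu:=\frac12\E\big[|X|^pG_p(X)\big]\ge1$ and
\begin{equation}\label{ids}
u(0)=V-1-B,\qquad 2\kappa\mu B=t\Lambda_X'(t)\,V .
\end{equation}
\end{lem}
\begin{proof}
The function $(y_1,y_2)\mapsto\sup\{\E e^{tZ}:\E Z=y_1,\ \E G_p(Z)\le y_2\}$ is concave and finite near $(0,2)$. Let $(A,B)$ be a supergradient at this point. Taking $Z$ constant we get $u\ge0$, and letting $x\to\infty$ we get $B>0$. Now $0\le\E u(X)=B(\E G_p(X)-2)\le0$, so $\E G_p(X)=2$ and $u(X)=0$ a.s. Since $u(x)\to\infty$ as $|x|\to\infty$, $X$ is bounded. The function $u$ is $C^1$, so $u'(X)=0$ a.s., and $\E[Xu'(X)]=0$ is the second identity in (\ref{ids}). Finally, $\mu\ge1$ is Jensen's inequality for the function $g\log_2g$ and the variable $G_p(X)$.
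\end{proof}

\begin{lem}\label{sign}
Let $G=G_{5/3}$, $B>0$ and $s\neq0$. The function $BG''(x)-s^2e^{sx}$ has at most two zeros on $(0,\infty)$. If it takes a negative value there, then it is negative on an interval $(\xi,\xi')$ with $0<\xi<\xi'<\infty$, and positive on $(0,\xi)\cup(\xi',\infty)$.
\end{lem}
\begin{proof}
We have $G''(x)=\kappa x^{-1/3}(\frac23+\kappa x^{5/3})G(x)$. Put $w=\kappa x^{5/3}/(\frac23+\kappa x^{5/3})\in(0,1)$. Differentiation and the inequality $w/(1-w)\ge4w^2$ give
$$
9x^2(\ln G'')''(x)=3+\frac{4w}{1-w}+10w-25w^2\ge3+10w-9w^2>0.
$$
Thus $\ln G''(x)-sx$ is strictly convex on $(0,\infty)$, and it tends to $\infty$ at both ends.
\end{proof}

\begin{rem}\label{three}
Suppose that a $C^1$ function is convex, concave and convex on three consecutive intervals. If it is nonnegative on the two outer intervals, then it is nonnegative on the middle one too. On each outer interval it can be bounded from below by a tangent line.
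\end{rem}

The next estimates come from pointwise majorization, as in \cite{Pin}.

\begin{lem}\label{cert}
If $X\in\B_{5/3}$, then $\E X^2\le1$ and $\Lambda_X(2)\le2$. If $X\in\B_2$, then $\Lambda_X(3/2)\le1$.
\end{lem}
\begin{proof}
Let $p=5/3$ and $G=G_p$. The even function $g(x)=G(x)-2-\kappa(x^2-1)$ satisfies $g(0)=\kappa-1>0$, $g(1)=0$ and $g'(x)=\kappa x(x^{-1/3}G(x)-2)$ for $x>0$. The function $x^{-1/3}G(x)$ is strictly log-convex, tends to $\infty$ at $0$, and has value $2$ and positive derivative at $1$. So $g'$ has signs $+,-,+$ on $(0,\infty)$, with the last change at $1$. Hence $g\ge0$ and $\E X^2\le1$.

For the second estimate it suffices to show that
$$
f(x)=1+2x+(e^2-1)(G(x)-1)-e^{2x}\ge0.
$$
We may assume $x\ge0$, since then $f(-x)\ge f(x)$. We have
$$
f(0)=f'(0)=0,\quad f''(1)<0<f''(2.1),\quad f(2.1)>1.6,\quad 0<f'(2.1)<0.4 .
$$
By Lemma \ref{sign} we can apply Remark \ref{three} with the tangents at $0$ and $2.1$.

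For the third estimate it suffices to show that
$$
h(x)=e+2.1x+1.37\big(2^{x^2}-2\big)-e^{3x/2}\ge0.
$$
The function $G_2''$ is log-convex on $\R$, because $(y^2+\ln(1+2y^2))''=(6+8y^4)/(1+2y^2)^2$. Since $h''(0)<0$, the function $h''$ has signs $+,-,+$, and the middle interval contains $0$. At both points $-0.62$ and $1.38$ we have $h''>0$ and $h>0.06$, while
$$
-0.03<h'(-0.62)<0<h'(1.38)<0.03.
$$
Remark \ref{three} applies with the tangents at these points.
\end{proof}

We now consider two-valued variables. The critical point computed in the next proof is the one found by Kearns and Saul \cite{KS}; see also \cite{BM}.

\begin{lem}\label{two}
Let $X\in\B_{5/3}$ take only the values $a$ and $-b$, where $a\ge b>0$. If $t>0$, $t\Lambda_X'(t)=2\Lambda_X(t)$ and $\Lambda_X(t)\le2$, then $\Lambda_X(t)\le t^2/2$.
\end{lem}
\begin{proof}
Write $a=L(1+\delta)$, $b=L(1-\delta)$ and $\delta=\tanh\theta\in[0,1)$. Then $\mathbb P(X=a)=(1-\delta)/2$ and
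$$
\Lambda_X(r)=rL\delta+\ln\cosh(rL-\theta)-\ln\cosh\theta .
$$
The function $D(r)=r\Lambda_X'(r)-2\Lambda_X(r)$ satisfies $D(0)=D'(0)=D(2\theta/L)=0$. For $r>0$ its second derivative $r\Lambda_X'''(r)$ has the sign of $\theta-rL$. Hence $D(t)=0$ forces $\delta>0$, $t=2\theta/L$ and $\Lambda_X(t)=2\theta\delta$.

In particular $\theta\delta\le1$, which gives $\delta^2<0.7$. By monotonicity in $\delta$,
$$
x:=\frac\theta\delta-1=\sum_{k\ge1}\frac{\delta^{2k}}{2k+1}<0.45,\qquad
\ell:=-\ln(1-\delta^2)<1.72\,\delta^2 .
$$
Suppose that $\Lambda_X(t)>t^2/2$, that is, $L^2>1+x$. Then $L^{5/3}>1+\frac56x-\frac5{72}x^2\ge1+\frac45x$. The binomial series gives $\frac12[(1+\delta)^{5/3}+(1-\delta)^{5/3}]\ge1+\frac59\delta^2$. Thus $J=\frac12(a^{5/3}+b^{5/3})$ satisfies
$$
J-1>\frac{37}{45}\delta^2+\sum_{k\ge2}\Big(\frac4{5(2k+1)}+\frac4{9(2k-1)}\Big)\delta^{2k}
\ge\frac29\delta^2+\frac35\ell>\frac{\ell}{2\ln2}.
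$$
Here the coefficient in brackets is at least $3/(5k)$, because $4k^2-16k+27>0$. By the arithmetic-geometric mean inequality, $\E G_{5/3}(X)\ge e^{-\ell/2}\,2^{J}>2$, a contradiction.
\end{proof}

\begin{lem}\label{key}
If $X\in\B_{5/3}$, then $\E e^{tX}\le e^{t^2/2}$ for $|t|\le2$.
\end{lem}
\begin{proof}
Let $p=5/3$ and $G=G_p$. Suppose that the supremum of $2\Lambda_X(t)/t^2$ over $X\in\B_p$ and $0<t\le2$ exceeds $1$. By Lemma \ref{cert} this quotient is at most $1$ at $t=2$, and at most $1+O(t)$ as $t\to0$, uniformly in $X$. So the supremum is attained at a pair $(X,t)$ with $0<t<2$. For $\lambda=\Lambda_X(t)$ we have
$$
t^2/2<\lambda\le\Lambda_X(2)\le2,\qquad t\Lambda_X'(t)=2\lambda .
$$
Lemma \ref{extr} applies with $V=e^\lambda$, and (\ref{ids}) gives $B\le\lambda V/\kappa$.

Since $X$ is centered and nonzero, $u$ has a zero $a>0$ and a zero $-b<0$. For any such zeros, the identity $u(-x)-u(x)=2(\sinh tx-Ax)$ gives $\sinh(tb)/b\le A\le\sinh(ta)/a$, whence $b\le a$. We show that $u$ has no other zeros, which will contradict Lemma \ref{two}.

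Suppose that $a<a'$ are two positive zeros. Then $u''(a)\ge0$ and $u''<0$ somewhere in $(a,a')$. By Lemma \ref{sign}, $u''>0$ on $(0,a)$. As $u''(-x)>u''(x)$ for $x>0$, the function $u$ is strictly convex on $[-a,a]$. This is impossible, since $u\ge0$ and $u(-b)=u(a)=0$.

Suppose now that $\chi(x)=u(-x)$ has two zeros $0\le z<z'$. Then $\chi''(x)=BG''(x)-t^2e^{-tx}$ is negative somewhere in $(z,z')$. By Lemma \ref{sign} there is $\xi>0$ with $\xi\ge z$, $\chi''>0$ on $(0,\xi)$ and
\begin{equation}\label{xi}
BG''(\xi)=t^2e^{-t\xi}.
\end{equation}
Integrating by parts and writing $y=\xi^{5/3}\ln2$, we obtain
\begin{align*}
u(0)&=\int_0^z x\chi''(x)\,dx\le\int_0^\xi x\chi''(x)\,dx\le B\int_0^\xi x\big(G''(x)-G''(\xi)\big)dx\\
&=B\Big[1-e^y\Big(1-\frac{10}9y+\frac{25}{18}y^2\Big)\Big]\le B\,\frac{y-7y^2}9\le\frac B{252},
\end{align*}
where we used $e^y\ge1+y+y^2/2$. By (\ref{ids}), $V-1\le\frac{253}{252}B$. Together with $B\le\lambda V/\kappa$ this gives $(1-e^{-\lambda})/\lambda<0.87$, and so $\lambda>9/32$.

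Put $s=\sqrt{2\lambda}$, so that $\max\{t,3/4\}<s\le2$. Since $(e^{s^2/2}-1)/s^2$ increases with $s$,
$$
B\ge\frac{252}{253}\cdot\frac{16}9\big(e^{9/32}-1\big)s^2>0.575\,s^2 .
$$
Now (\ref{xi}) gives $G''(\xi)<1.74$. Hence $\xi<1$, because $G''>2\kappa^2>2$ on $[1,\infty)$. The function $r^2e^{-r\xi}$ therefore increases on $[0,2]$, and $t^2e^{-t\xi}\le s^2e^{-s\xi}\le s^2e^{-3\xi/4}$. Using (\ref{xi}) again we get
\begin{equation}\label{small}
G''(\xi)e^{3\xi/4}<1.74 .
\end{equation}
On the other hand, with $\xi=v^3$,
$$
G''(\xi)e^{3\xi/4}\ge\frac\kappa v\Big(\frac23+\kappa v^5\Big)\Big(1+\frac34v^3+v^5\ln2\Big)
\ge\kappa\Big(\frac2{3v}+\frac{v^2}2+1.6v^4+0.86v^7\Big).
$$
The last bracket is convex in $v$. At $v=0.575$ it exceeds $1.517$ and its derivative lies in $(-0.01,0)$, so it exceeds $1.51$ on $(0,1]$. Since $1.51\kappa>1.74$, this contradicts (\ref{small}).
\end{proof}

\begin{thm}\label{main}
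The ratio $C_p/(\ln2)^{1/p}$ is nonincreasing on $[1,\infty)$. There is a number $p_*$ with $1.59<p_*\le5/3$ such that the inequality
$$
\tau_{\varphi_p}(X)\le(\ln2)^{1/p}\|X\|_{\psi_p}
$$
holds for all centered random variables $X$ with $\|X\|_{\psi_p}<\infty$ if and only if $p\ge p_*$. For $p\ge p_*$ a Rademacher variable gives equality, so that $C_p=(\ln2)^{1/p}$.
\end{thm}
\begin{proof}
{\it Step 1: $K_p=1$ for $p\ge5/3$.} Let $X\in\B_p$ and $I(m)=\sup_t\{tm-\Lambda_X(t)\}$. Since $I^*=\Lambda_X$ and $\varphi_p^*=\varphi_q$ (see \cite[Lem.~2.6]{Zaj}), it suffices to prove that $I(m)\ge\varphi_p(m)$. We may assume $m\ge0$. Lemmas \ref{nest}, \ref{cert} and \ref{key} give
\begin{equation}\label{lines}
I(m)\ge\frac{m^2}2\ \ (m\le2),\qquad I(m)\ge2m-2,\qquad I(m)\ge\frac32m-1\ \ (p\ge2).
\end{equation}
For $t=\kappa m^{p-1}$ we have $t(x-m)\le(|x|^p-m^p)\ln2$ for all $x$, so also $I(m)\ge(m^p-1)\ln2$.

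Suppose that $h:=\varphi_p(m)>I(m)$. Then $m>1$, $h>1/2$ and $m^p=1+p(h-\frac12)$. The last lower bound on $I$ gives $h>\kappa(h-\frac12)$, so
$$
h<\frac{\kappa}{2\kappa-2}\qquad\text{and}\qquad p<\frac{h}{(h-\frac12)\ln2}.
$$
The function $M(x)=x/\ln(1+x)=\int_0^1(1+x)^sds$ is concave. Its tangent at $x=3$ shows that $M(h/\ln2)\le l(h):=1.171+0.478h$. Since $r^{-1}\ln(1+r(h-\frac12))$ decreases in $r$, the above bound on $p$ yields
\begin{equation}\label{lnm}
\ln m\ge\frac{h-\frac12}{M(h/\ln2)}\ge\frac{h-\frac12}{l(h)} .
\end{equation}

If $p\ge2$, then $h<1.8$. The function
$$
\frac{h-\frac12}{\ln(\frac23(h+1))}=\frac32M\Big(\frac{2h-1}3\Big)
$$
is concave, and it exceeds $l(h)$ as $h\downarrow1/2$ and at $h=1.8$, hence also in between. By (\ref{lnm}), $m\ge\frac23(h+1)$. Then (\ref{lines}) gives $I(m)\ge h$, a contradiction.

If $5/3\le p<2$, then $\varphi_p(m)\le m^2/2$. So (\ref{lines}) forces $m>2$ and $h>2$, while $h<\kappa/(2\kappa-2)<4$. The function
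$$
\frac{h-\frac12}{\ln(1+h/2)}=2M(h/2)-\frac1{2\ln(1+h/2)}
$$
is concave and exceeds $l(h)$ at $h=2$ and $h=4$. By (\ref{lnm}), $m\ge1+h/2$, and again $I(m)\ge h$, a contradiction.

{\it Step 2: $K_p$ is nonincreasing on $[1,5/3]$.} For $p>1$ let $\rho_p$ be the inverse of $\varphi_q$ on $[0,\infty)$, and let $\rho_1(\lambda)=\min\{\sqrt{2\lambda},1\}$. Fix $R>1$ and define
$$
k(p)=\sup\big\{\rho_p(\Lambda_X(t))/t:\;X\in\B_p,\ t>0,\ \Lambda_X(t)\le R\big\}.
$$
Then $k(p)\le K_p<\infty$, and for $p>1$ we have $k(p)\to K_p$ as $R\to\infty$. It therefore suffices to show that $k(p_1)\ge k(p_2)$ for $1\le p_1<p_2\le5/3$.

If $r_n\downarrow r$, then $\B_{r_n}\subset\B_r$ and $\rho_{r_n}/\rho_r\to1$ uniformly on $(0,R]$, so $\limsup k(r_n)\le k(r)$. Hence the set $\{r\in[p_1,p_2]:k(r)\ge k(p_2)\}$ contains its infimum. This infimum is $p_1$ once we prove the following claim: if $1<p\le5/3$, then $k(r)\ge k(p)$ for all $r<p$ close to $p$.

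If $k(p)$ is the supremum over the pairs with $\Lambda_X(t)\le1/2$, the claim follows from Lemma \ref{nest}, since $\rho_p$ does not depend on $p$ on $[0,1/2]$. Otherwise, by compactness, $k(p)$ is attained at a pair $(X,t)$ with $\lambda=\Lambda_X(t)>1/2$. This $X$ maximizes $\E e^{tX}$ over $\B_p$, as a better variable would reach the level $\lambda$ at a smaller $t$. Put
$$
\zeta=\rho_p(\lambda)^q=1+q(\lambda-\tfrac12)>1 .
$$
Decreasing $t$ cannot increase the quotient, and $(\ln\rho_p)'(\lambda)=1/\zeta$. Thus $t\Lambda_X'(t)\ge\zeta$. By (\ref{ids}) and $u(0)\ge0$ we have $B\le V-1$. As $2\kappa<0.85e$ and $q\ge5/2$, we obtain
$$
\mu\ge\frac{\zeta}{2\kappa(1-e^{-\lambda})}\ge\frac{\zeta e^{1/\zeta-1}}{g(\zeta)},\qquad
g(\zeta)=0.85\big(1-e^{-0.1-0.4\zeta}\big)e^{1/\zeta}.
$$
Here $g(1)<0.91$ and $g(\infty)=0.85$. At a critical point $\zeta=1/x>1$ of $g$ we have $e^{0.1+0.4\zeta}-1=0.4\zeta^2$, and therefore
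$$
g(\zeta)=\frac{0.85e^x}{1+2.5x^2}\le\frac{0.85(1+x+x^2)}{1+2.5x^2}<1 .
$$
So $g<1$ on $[1,\infty)$, which gives $\ln\mu>\ln\zeta-1+1/\zeta$.

Since $X$ is bounded, we may differentiate the equation $\E G_r(X/N_r(X))=2$ at $r=p$, where $N_p(X)=1$. With $Y=|X|^p$, Jensen's inequality for the probability measure $\frac122^Yd\mathbb P$ gives
$$
\frac{d}{dr}\ln N_r(X)\Big|_{r=p}=\frac{\E[2^YY\ln Y]}{p^2\,\E[2^YY]}\ge\frac{\ln\mu}{p^2}
>\frac{\ln\zeta-1+1/\zeta}{p^2}=\frac{d}{dr}\ln\rho_r(\lambda)\Big|_{r=p}.
$$
For $r<p$ close to $p$, the pair $(X/N_r(X),\,tN_r(X))$ now shows that $k(r)\ge\rho_r(\lambda)/(tN_r(X))>k(p)$. This proves the claim.

{\it Step 3: the threshold.} Let $p_*=\inf\{p:K_p=1\}\le5/3$. By Steps 1 and 2 and Lemma \ref{nest}, $K_p=1$ for $p>p_*$ and $K_p>1$ for $p<p_*$. Let $X$ take the values $1.5726$ and $-0.5242$ with probabilities $1/4$ and $3/4$. Then
$$
\E X=0,\qquad\E G_{1.59}(X)=1.9995\ldots<2,\qquad\E e^X=1.6488\ldots>\sqrt e ,
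$$
so $K_{1.59}>1$ and $p_*\ge1.59$.

For bounded centered $X$ and $r>p_*$ we have $\Lambda_X(t)\le\varphi_{r/(r-1)}(N_r(X)t)$, and this inequality passes to the limit $r\downarrow p_*$. The maximizers in Lemma \ref{extr} are bounded, so $K_{p_*}=1$. In particular $p_*>1.59$.
\end{proof}

For $p=1$ both constants can be identified. Let $\gamma=\sqrt e-1$ and, for $0\le t<1$,
$$
\Xi(t)=\sup_{a>0}\frac{e^{ta}-1-\gamma(e^a-1)}a+\sup_{b>0}\frac{e^{-tb}-1-\gamma(e^b-1)}b .
$$
Let $\mathcal M_2$ be the family of two-valued variables $Y\ge0$ with $\E Y^2=1$ and $\E\cosh Y=\sqrt e$.

\begin{thm}\label{one}
The function $\Xi$ has exactly one zero $t_1$ in $(0,1)$, and
$$
C_1=\frac1{t_1},\qquad\frac1{c_1}=\max_{Y\in\mathcal M_2}\|Y\|_{\psi_1}.
$$
We have $1.075<C_1<1.087$ and $0.68<c_1<0.685$. The constant $C_1$ is attained by a three-valued variable, and $c_1$ by a symmetric four-valued variable.
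\end{thm}
\begin{proof}
{\it The constant $C_1$.} The function $\Xi$ is finite and convex, and $\Xi(0)=-2\gamma$. The choice $a=5$, $b=0.2$ shows that $\Xi(0.93)>0$. So the zero $t_1$ exists, is unique, and is less than $0.93$.

For $t=0.92$ the first numerator vanishes at $a=0$ and is convex on $[0,3]$. Its maximum, attained where $e^{0.08a}=0.92/\gamma$, is less than $4.1$. Hence the first supremum is less than $1.42$. The second is at most $-1.42$, because $e^{-tb}-1\le-tb+b^2/2$ and $\gamma(b+b^2/2+b^3/6)\ge(b+b^2)/2$. Thus $0.92<t_1<0.93$.

From now on let $t=t_1$, and let $A$ be the first supremum in $\Xi(t)$. Then $e^{tx}\le1+Ax+\gamma(e^{|x|}-1)$ on $\R$. If $\E X=0$ and $\|X\|_{\psi_1}\le1$, it follows that $\E e^{tX}\le1+\gamma$. The maximum of $x^2/(e^x-1)$ over $x>0$ is attained at the root $1.593\ldots$ of $(2-x)e^x=2$ and is less than $2/3$. So $t^2\E X^2/2<0.29$. For $0<\theta\le1$ and $y\in\R$, the integral form of Taylor's remainder gives
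$$
e^{\theta y}-1-\theta y-\theta^2y^2/2\le\theta^3\big(e^y-1-y-y^2/2\big).
$$
Therefore
$$
\E e^{\theta tX}\le1+\theta^2\big(0.29(1-\theta)+\gamma\theta\big)\le e^{\theta^2/2}.
$$
The last inequality holds because the convex function $(e^{\theta^2/2}-1)/\theta^2$ has the tangent $(2\gamma-1)(1-\theta)+\gamma\theta$ at $\theta=1$, and $2\gamma-1>0.29$. Applying this also to $-X$ we get $C_1\le1/t$.

Since $t^2>\gamma$, both quotients in $\Xi(t)$ increase near $0$. They tend to $-\infty$ at infinity, so the suprema are attained at some $a,b>0$. With $j(y)=1+(y-1)e^y=y^2\int_0^1se^{sy}ds$, the first order conditions read $j(ta)=\gamma j(a)$ and $j(-tb)=\gamma j(b)$. They imply $\gamma\ge t^2e^{-(1-t)a}$ and $\gamma\ge t^2e^{-(1+t)b}$, whence $a>3.3$ and $b>0.13$. Consequently
$$
S:=\frac{e^a-1}a+\frac{e^b-1}b>8>\frac1a+\frac1b .
$$
Let $X$ equal $a$ with probability $1/(aS)$, $-b$ with probability $1/(bS)$, and $0$ otherwise. Then $\E X=0$, $\E e^{|X|}=2$ and $\E e^{tX}=1+\gamma+\Xi(t)/S=\sqrt e$. Thus $\|X\|_{\psi_1}=1$ and $\tau_{\varphi_1}(X)\ge1/t$.

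{\it The constant $c_1$.} Let $\mathcal M$ consist of all $Y\ge0$ with $\E Y^2\le1$ and $\E\cosh Y\le\sqrt e$. If $\tau_{\varphi_1}(X)\le1$, then $|X|\in\mathcal M$. For $0\le s<1$ the maximum $\Phi(s)=\max_{Y\in\mathcal M}\E e^{sY}$ exists by compactness, and $\Phi$ is continuous and strictly increasing.

The variable equal to $5$ with probability $0.0018$ and to $0.978$ otherwise belongs to $\mathcal M$ and shows that $\Phi(0.685)>2$. On the other hand $\Phi(0.68)<2$, because
$$
f(x)=1.098+0.555x^2+0.21\cosh x-e^{0.68x}\ge0\qquad(x\ge0).
$$
Indeed, $f'''$ changes sign once, $f''(3)<0$, and $f''>0$ at $0.97$ and $4.6$. Remark \ref{three} applies, since $f(0.97)>0.0029$, $-0.0013<f'(0.97)<0$, $f(4.6)>0.4$ and $0<f'(4.6)<0.03$. Hence $\Phi(s)=2$ for exactly one $s$, which lies in $(0.68,0.685)$. All elements of $\mathcal M$ have $\psi_1$-norm at most $1/s$, so $c_1\ge s$.

Let $Y$ attain $\Phi(s)$; then $\|Y\|_{\psi_1}=1/s$. As in Lemma \ref{extr}, there are $A\ge0$ and $B>0$ such that
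$$
u(x)=2+A(x^2-1)+B(\cosh x-\sqrt e)-e^{sx}\ge0\qquad(x\ge0),
$$
with $u(Y)=0$ a.s., $\E\cosh Y=\sqrt e$ and $A(\E Y^2-1)=0$. As $u'(0)<0$, all zeros of $u$ are positive. As $\cosh1<\sqrt e$, $Y$ is not constant. Since $e^{-sx}\sinh x$ is increasing, $u'''$ has one zero and $u'$ has at most three. So $u$ has exactly two zeros $\alpha<\beta$, and $u'$ has three. This forces $A>0$, for otherwise $u'$ would have only one zero. Thus $Y\in\mathcal M_2$.

It remains to prove that $\E\cosh(rY)\le e^{r^2/2}$ for $|r|\le1$. Then $X=\varepsilon Y$, with an independent random sign $\varepsilon$, has $\tau_{\varphi_1}(X)\le1$, and so $c_1=s$.

The function $g(x)=e^{0.685x}-0.73x^2$ is concave up to $x=1.65\ldots$ and convex afterwards. We have $g(0.826)<1.263$, $|g'(0.826)|<0.001$ and $g(3)<1.24$, so $g\le1.265$ on $[0,3]$. If $\beta\le3$, we would get $\E e^{sY}\le1.995$. Hence $\beta>3$. Write $m_k=\E Y^k$. From $(Y^2-\alpha^2)(Y^2-\beta^2)=0$ we obtain $m_6-m_4=(\alpha^2+\beta^2)(m_4-1)\ge9(m_4-1)$. Together with $\sqrt e\ge\frac32+m_4/24+m_6/720$ this gives $m_4<2.91$. Since $r^{2k}\le r^6$ for $k\ge3$,
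$$
\E\cosh(rY)\le1+\frac{r^2}2+r^4\Big((1-r^2)\frac{2.91}{24}+r^2\Big(\sqrt e-\frac32\Big)\Big)\le e^{r^2/2}.
$$
For the last inequality, note that $(e^{x/2}-1-x/2)/x^2$ is convex for $x\ge0$, and that its tangent at $x=1$ takes the value $0.1218\ldots>2.91/24$ at $x=0$.
\end{proof}

For general $p$ we obtain the following estimate of the lower constant.

\begin{thm}\label{low}
Let $p\ge1$, $d=2e^{1/p-1/2}$ and $\Theta_p=(1+d)e^{-d/(1+d)}$. Then $\Theta_p<2$ and
$$
(\Theta_p\,p)^{-1/p}\le c_p\le p^{-1/p}.
$$
\end{thm}
\begin{proof}
The number $\Theta_p$ increases with $d$, and $\Theta_1=1.995\ldots$ Let $\tau_{\varphi_p}(X)\le1$. We use $|x|^r\le(r/(et))^r(e^{tx}+e^{-tx})$ with $r=kp$ and $t=(kp)^{1/q}$, $k=1,2,\dots$ Since $\varphi_q(t)=k(p-1)+1/p-1/2$, we get $\E|X|^{kp}\le d\,(kp/e)^k$.

For $0<T<1$ one has the tree function identity $\sum_{k\ge1}k^k(Te^{-T})^k/k!=T/(1-T)$; see \cite{Lambert}. For $T=1/(1+d)$ we have $Te^{-T}=1/(e\Theta_p)$, so
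$$
\E\exp\frac{|X|^p}{\Theta_p\,p}\le1+d\sum_{k\ge1}\frac{k^k}{k!}(e\Theta_p)^{-k}=2 .
$$
This proves the lower bound.

Now let $Z$ have a density proportional to $e^{-|x|^p/p}$ and let $K>1$. The quotient $(\E e^{tZ}-1)/(e^{\varphi_q(Kt)}-1)$ is bounded over the $t\neq0$ with $\varphi_q(Kt)<\infty$. Indeed, both of its terms are of order $t^2$ near $0$. For $p=1$ we only need $|t|\le1/K<1$, and for $p>1$ Young's inequality gives $\E e^{tZ}=O(e^{|K't|^q/q})$ with $1<K'<K$. Let $X$ be the product of $Z$ and an independent Bernoulli variable with a sufficiently small positive mean. Then $\tau_{\varphi_p}(X)\le K$, while $\E e^{|X|^p/p}=\infty$ and so $\|X\|_{\psi_p}\ge p^{1/p}$. It remains to let $K\downarrow1$.
\end{proof}

\begin{rem}
We have not determined the exact value of $p_*$. For $1<p<p_*$ we have only the bounds $(\ln2)^{1/p}<C_p\le C_1(\ln2)^{1/p-1}<1.26$, which follow from Theorems \ref{main} and \ref{one}. The exact value of $c_p$ remains open for $p\notin\{1,2\}$.
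\end{rem}

We end with an application to Hoeffding's inequality \cite{Hoeff}.

\begin{exa}
Let $p\ge5/3$, let $a_1,\dots,a_n>0$, and let $X_1,\dots,X_n$ be independent centered random variables such that
$$
\E\,2^{|X_k/a_k|^p}\le2\qquad(k=1,\dots,n).
$$
This is weaker than the assumption $|X_k|\le a_k$, and for $p<2$ it allows summands which are not sub-gaussian. Put $S_n=\sum_kX_k$, $v=\sum_ka_k^2$ and $a=\max_ka_k$. Lemmas \ref{nest} and \ref{key} give $\E e^{tS_n}\le e^{vt^2/2}$ for $|t|\le2/a$. By Markov's inequality,
$$
\mathbb P(|S_n|\ge x)\le2\exp\Big(-\frac{x^2}{2v}\Big)\qquad(0\le x\le2v/a).
$$
In this range Hoeffding's bound thus holds with no change of constants. If all $a_k$ equal $a$, Theorem \ref{main} also gives
$$
\mathbb P(|S_n|\ge nx)\le2\exp\big(-n\varphi_p(x/a)\big)\qquad(x\ge0).
$$
When $|X_k|\le a$ we may let $p\to\infty$. For $n=1$ this yields the complement to Hoeffding's inequality from \cite[Ex.~2.9]{Zaj}, with $a$ in place of $2a$.
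\end{exa}

\begin{thebibliography}{99}

\bibitem{BulKoz}
Buldygin, V., Kozachenko, Yu.: Metric Characterization of Random Variables and Random Processes. Amer. Math. Soc., Providence, RI (2000)

\bibitem{BM}
Buldygin, V., Moskvichova, K.: The sub-Gaussian norm of a binary random variable. Theory Probab. Math. Statist. 86, 33--49 (2013)

\bibitem{Lambert}
Corless, R.M., Gonnet, G.H., Hare, D.E.G., Jeffrey, D.J., Knuth, D.E.: On the Lambert $W$ function. Adv. Comput. Math. 5, 329--359 (1996)

\bibitem{DP}
Davis, D., Power, S.: The sharp one-dimensional convex sub-Gaussian comparison constant (2026). arXiv:2604.03170

\bibitem{Hoeff}
Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13--30 (1963)

\bibitem{KS}
Kearns, M., Saul, L.: Large deviation methods for approximate probabilistic inference. In: Proc. 14th Conference on Uncertainty in Artificial Intelligence, pp. 311--319 (1998)

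\bibitem{KC1}
Khribch, E.M., Ch\'erief-Abdellatif, B.-E.: Convex-order comparison under Bernstein moment bounds: sharp constants and dimensional obstructions (2026). arXiv:2609.02398

\bibitem{KC2}
Khribch, E.M., Ch\'erief-Abdellatif, B.-E.: Convex order under a tail envelope (2026). arXiv:2612.04017

\bibitem{LZ}
Leskel\"a, L., Zhukov, M.: Sharp constants relating the sub-Gaussian norm and the sub-Gaussian parameter (2025). arXiv:2507.05928

\bibitem{Pin}
Pinelis, I.: Improved concentration bounds for sums of independent sub-exponential random variables (2022). arXiv:2208.06037

\bibitem{Ver}
Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)

\bibitem{Zaj}
Zajkowski, K.: On norms in some class of exponential type Orlicz spaces of random variables (2017). arXiv:1709.02970

\bibitem{Zhang}
Zhang, Y.: Sharp one-dimensional sub-Gaussian comparison in convex order (2026). arXiv:2604.26819

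\end{thebibliography}
\end{document}
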